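\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\id}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\fM}{\mathfrak M}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\Hz}{\mathsf H_0}
\newcommand{\Ds}{\mathsf D_*}
\newcommand{\bG}{\bm\Gamma}
\newcommand{\nad}{n_{\mathrm{ad}}}
\newcommand{\nna}{n_{\mathrm{na}}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\size}{size}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

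\title{The largest advantage of adaptivity for learning quantum states\\ with a fixed set of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples adaptivity can save in learning an arbitrary $d$-dimensional state to accuracy $\eps$ in trace distance, when each copy is measured separately using a measurement from a given finite set. Lowe and Nayak showed that adaptive choices among $\exp(O(d))$ measurements do not beat the best nonadaptive algorithm, which is free to use other measurements. We compare the two kinds of learner on the \emph{same} set. For $Cd^{-1/2}\le\eps\le d^{-5/16}$, we show that the largest advantage over all finite sets is $(d\eps^2)^{8/3}$, up to $\mathrm{polylog}(d)$ factors in the number of samples and in the accuracy. One direction is a general method for converting hard instances for nonadaptive learners into hard instances for adaptive ones. The other is a set of measurements built from the lines of an affine plane.

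A large advantage is also possible with few, efficiently implementable measurements. For $Cd^{-1/2}\le\eps\le1/10$ and $d$ a power of two, we give $O(d\eps^2)$ such measurements with which two rounds achieve the optimal $O(d^3/\eps^2)$ samples, while nonadaptive learners need $\Omega(d^4)$.
\end{abstract}

\section{Introduction}

\subsection{State tomography with a fixed set of measurements}

Quantum tomography is the task of estimating an unknown $d$-dimensional state from identical copies of it. When the copies are measured one at a time, a learner may be \emph{adaptive}, and choose each measurement in view of earlier outcomes. Such feedback complicates an experiment, so we would like to know how many samples it can save.

For accuracy $\eps$ in trace distance, nonadaptive learners need $\Theta(d^3/\eps^2)$ samples~\cite{KRT,HHJ}. Lowe and Nayak~\cite{LN} extended the lower bound to adaptive learners that choose from a fixed set of $\exp(O(d))$ measurements, and concluded that adaptivity does not help with efficiently implementable measurements. Chen, Huang, Li, Liu, and Sellke~\cite{CHLLS} later removed the restriction on the set.

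In these results the nonadaptive learner uses the best measurements for the task, such as random Clifford bases. An experiment, however, comes with its own set $\fM$ of measurements, which may be noisy or weak. It is then natural to ask whether the conclusion of Ref.~\cite{LN} holds for each set separately, and if not, by how much it can fail.

\subsection{Summary of results}

Let $\nad(\fM,\eps)$ and $\nna(\fM,\eps)$ be the adaptive and nonadaptive sample complexities of learning an arbitrary state with the finite set $\fM$. Our bounds are stated in terms of
\[
T:=d\eps^2 .
\]
We first show that for every $\fM$ and every $\eps\ge d^{-1/2}$,
\[
\nna(\fM,\Lambda\eps)\le\Lambda\,(T^{8/3}+\eps^2T^4)\,\nad(\fM,\eps),\qquad \Lambda=\mathrm{polylog}(d).
\]
The first term dominates for $\eps\le d^{-2/7}$. There is no dependence on the number of measurements or outcomes.

We then show that the exponent $8/3$ is optimal. For $Cd^{-1/2}\le\eps\le d^{-5/16}$ there is a finite set for which adaptivity saves a factor of $T^{8/3}/\mathrm{polylog}(d)$, even if the nonadaptive learner is allowed error $\Lambda\eps$. Over this range the advantage grows to nearly $d$. We do not determine the largest advantage for $\eps>d^{-5/16}$.

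That set is exponentially large. Our last result concerns the efficient setting of Ref.~\cite{LN}. For each $m\le T$ we give $m+1$ efficiently implementable measurements for which $\nad=O(d^3/\eps^2)$ and $\nna=\Omega(md^3/\eps^2)$. The ratio is the largest possible for $m+1$ measurements, up to a constant, since a nonadaptive learner may repeat each of them $\nad$ times. For constant $\eps$ it can be exponential in the number of qubits. Table~\ref{tab} lists the three results with their ranges.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Measurements & Accuracy & Advantage of adaptivity\\\hline
Every finite set & $d^{-1/2}\le\eps\le d^{-2/7}$ & $\widetilde O(T^{8/3})$ [Thm.~\ref{thm:upper}]\\
Some finite set & $Cd^{-1/2}\le\eps\le d^{-5/16}$ & $\widetilde\Omega(T^{8/3})$ [Thm.~\ref{thm:lower}]\\
Some efficient set, $d=2^q$ & $Cd^{-1/2}\le\eps\le 1/10$ & $\Omega(T)$ [Thm.~\ref{thm:efficient}]
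\end{tabular}
\caption{\label{tab}Tildes hide $\mathrm{polylog}(d)$ factors. In the first two rows the nonadaptive learner is allowed error $\eps\,\mathrm{polylog}(d)$.}
\end{table}

\paragraph{Related work}
Adaptivity is known to help for tomography in infidelity~\cite{CHLLS,FO}, for shadow tomography with two-copy measurements~\cite{CGZhang}, and for structured families of states~\cite{FFGO,GQa,GQb}. The closest of these is the separation of Goldar \emph{et al.}~\cite{GQa} for a family of states under Pauli measurements. Here there is no promise on the state, so the adaptive learner must also handle every mixture of the hard instances.

Acharya, Dharmavarapu, Liu, and Yu~\cite{ADLY} prove adaptive lower bounds under measurement constraints by applying Assouad's method to a measurement-dependent hypercube around $\id/d$. Section~\ref{sec:cubes} follows their approach, with a general base state. Chen, Gong, and Zhou~\cite{CGZhou} characterize high-precision shadow tomography through inverse Fisher information, by formulas similar to the one in Lemma~\ref{lem:unbiased}. We also use optimality conditions for experimental designs~\cite{KW}, the comparison of linear estimators with hardest hypercubes~\cite{DLM}, a matrix form of Lewis's change of density~\cite{Lewis,TJ}, and the robust mean estimator of Catoni and Minsker~\cite{Catoni,Minsker}. The observation that positivity can replace measurements appears in Ref.~\cite{KKD}.

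\subsection{Overview of techniques}

A hard instance for adaptive learners is a hypercube of states whose edges are nearly invisible to every measurement. For nonadaptive learners a \emph{random} hypercube suffices, provided that each measurement sees little on average. We convert the second kind of instance into the first by averaging its edges with matrix coefficients.

The main obstacle is that the new vertices must be positive semidefinite. Hypercubes with $k\approx\eps^{-2}$ edges always fit in the state space, and positivity is only at stake in about $D\approx T^2k$ directions. If the random hypercube has $H\ge k$ edges, we have two options. Taking $k$ random combinations of all its edges loses a factor of $(D/k)(H/k)$. Keeping one realization, and expressing its edges in terms of the others, loses $(D/H)^2$. The smaller loss is at most $(D/k)^{4/3}=T^{8/3}$.

Our example makes both losses occur at once. It hides a subspace of off-diagonal directions, most of which are ruled out by positivity once the rest of the state is known. An adaptive learner measures only the directions that remain. The state also controls the noise of the measurements, and directs it at the part of a wrongly chosen measurement that would have been useful.

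\section{Preliminaries}

\subsection{Mathematical background}

Throughout, $d$ exceeds a sufficiently large constant. We write $x\lesssim y$ if $x\le(\log d)^Cy$ for a universal constant $C$, and set
\[
L:=3\log d,\qquad \ell:=\sqrt{108\log d},
\]
where $\log$ has base two.

\paragraph{Operators.}
The trace, Frobenius, and operator norms are $\norm\cdot_1$, $\fro\cdot$, and $\norm\cdot$. Let $\Hz$ be the Euclidean space of traceless Hermitian $d\times d$ matrices. We identify a symmetric operator $F$ on $\Hz$ with its quadratic form $F[\Delta]$. Let $\Ds$ be the set of states $\sigma\succeq\id/2d$. For $\sigma\in\Ds$, let $\Delta^\sigma$ solve $\sigma\Delta^\sigma+\Delta^\sigma\sigma=2\Delta$. The \emph{Bures form} is, in an eigenbasis of $\sigma$,
\[
B_\sigma[\Delta]:=\sum_{a,b}\frac{2|\Delta_{ab}|^2}{\sigma_a+\sigma_b}=\Tr(\Delta\Delta^\sigma)=\max_{Z=Z^\dagger}\big(2\Tr(Z\Delta)-\Tr(\sigma Z^2)\big).
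\]
Hence $\Tr(Z\Delta)^2\le\Tr(\sigma Z^2)B_\sigma[\Delta]$, and in particular $\norm\Delta_1^2\le B_\sigma[\Delta]$.

\paragraph{Convexity.}
The last formula also gives $B_\sigma^{-1}[Z]=\min_t\Tr\sigma(Z-t\id)^2$, which is concave in $\sigma$. The map $(V,A)\mapsto V^{-1}\otimes A^{-1}$ is jointly convex on positive definite matrices~\cite{Ando}. Therefore
\begin{equation}\label{eq:convex}
(\sigma,A)\mapsto\Tr(B_\sigma A^{-1})\quad\text{is jointly convex.}
\end{equation}
We use the minimax theorem~\cite{Sion} in two forms. A continuous convex--concave function on compact convex sets has a saddle point. For any family of continuous convex functions $f_b$ on a compact convex set, $\min_x\sup_bf_b(x)$ is the supremum of $\min_x\E_bf_b(x)$ over finitely supported distributions.

\paragraph{Concentration of measure.}
The first three parts below are from Ref.~\cite{Tropp}, the fourth from Ref.~\cite{DS}, and the last from Ref.~\cite{LM}.
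\begin{fact}\label{fact}\leavevmode
\begin{enumerate}
\item If $A_x$ are Hermitian $d\times d$ matrices with $\sum_xA_x^2\preceq\id$, and $\xi_x$ are independent signs or standard normals, then $\Pr[\norm{\sum_x\xi_xA_x}\ge t]\le2de^{-t^2/2}$.
\item For independent random Hermitian $d\times d$ matrices, $\E\Tr\exp\sum_t(A_t-\ln\E e^{A_t})\le d$.
\item A sum of $s$ independent centred matrices of norm $O(1)$ and dimensions $\mathrm{poly}(d)$ has norm $O(\sqrt{s\log d})$ with probability $1-d^{-10}$.
\item An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ and, if $a\ge b$, least singular value at least $\sqrt a-\sqrt b-t$, each with probability $1-e^{-t^2/2}$.
\item For $A\succeq0$ and a standard Gaussian vector $g$, $\Pr[g\tp Ag\le\frac12\Tr A]\le\exp(-(\Tr A)^2/16\fro A^2)$.
\end{enumerate}
\end{fact}

\subsection{Single-copy measurements}

Let $\fM=\{\cM_j\}$ be a finite set of finite-outcome measurements, with nonzero operators $M_{jz}$. An algorithm applies one element of $\fM$ to each copy of $\rho$. It is \emph{$\eps$-accurate} if, for every $\rho$, it outputs a state $\hat\rho$ with $\norm{\hat\rho-\rho}_1\le\eps$ with probability at least $2/3$. It is \emph{nonadaptive} if its whole sequence of measurements is drawn before any is performed. Any estimate can be replaced by a nearest state, which at most doubles the error.

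For a full-rank state $\omega$ and a distribution $\lambda$ on $\fM$, define
\[
F_{j,\omega}[\Delta]:=\sum_z\frac{\Tr(M_{jz}\Delta)^2}{\Tr(M_{jz}\omega)},\qquad F_{\lambda,\omega}:=\sum_j\lambda_jF_{j,\omega}.
\]
Thus $F_{j,\omega}[\rho-\omega]=\chi^2(\cM_j(\rho)\|\cM_j(\omega))$. The form is jointly convex in $(\Delta,\omega)$.

\section{Hypercube construction}\label{sec:cubes}

We begin with a version of Assouad's lemma that tolerates a few invalid vertices. For $s\in\{\pm1\}^h$, let $s^x$ be $s$ with coordinate $x$ flipped.

\begin{lemma}\label{lem:assouad}
Let states $\rho_s$ be given for all $s$ in a set $G$ containing $98\%$ of $\{\pm1\}^h$. Suppose $\norm{\rho_s-\rho_{s'}}_1>2\eps$ whenever $s,s'$ differ in at least $h/16$ coordinates. For every $\eps$-accurate algorithm there is an $s\in G$ such that
\[
\sum_{x:\,s^x\in G}\ \sum_jn_j\,\chi^2(\cM_j(\rho_s)\|\cM_j(\rho_{s^x}))\ge h/18,
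\]
where $n_j$ is the expected number of uses of $\cM_j$ on input $\rho_s$.
\end{lemma}
\begin{proof}
Draw $s$ and $x$ uniformly, using an arbitrary input if $s\notin G$. Decode the output as any $\hat s\in G$ with $\norm{\hat\rho-\rho_{\hat s}}_1\le\eps$, if one exists. Then $\Pr[\hat s_x\ne s_x]\le1-0.98\cdot\frac23\cdot\frac{15}{16}<0.39$. Let $v(s,x)$ be the total variation distance between the transcripts for $\rho_s$ and $\rho_{s^x}$ if both are defined, and zero otherwise. Testing along each edge gives $\Pr[\hat s_x\ne s_x]\ge(0.96-\E v)/2$, so $\E v^2\ge1/36$. Now apply Pinsker's inequality, the chain rule for KL-divergence, and $\mathrm{KL}\le\chi^2$ (in nats).
\end{proof}

\begin{definition}
A \emph{cube} is a linear map $\Gamma:\R^g\to\Hz$ with $g\le d^2$. Its \emph{edges} are $\Gamma_x=\Gamma e_x$. We write $F[\Gamma]:=\sum_xF[\Gamma_x]$ and
\[
\size(\Gamma):=\Tr\Big(\sum_x\Gamma_x^2\Big)^{1/2}.
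\]
A \emph{test} is a linear map $Z$ whose columns are Hermitian matrices with $\sum_xZ_x^2\preceq\id$. The cube is \emph{$(h,w)$-wide} if, for some test, the matrix $Z\tp\Gamma=(\Tr Z_x\Gamma_y)_{x,y}$ has at least $h$ singular values that are at least $w/h$.
\end{definition}

The size is the trace norm of the stacked edges, so it is a norm. Multiplying on the right by a contraction does not increase the size, and sends tests to tests. For a wide cube we may therefore arrange that $Z\tp\Gamma$ is $w/h$ times a projector of rank $\lceil h\rceil$.

We need two bounds on the size. Let $Q$ project onto the eigenvectors of $\sigma$ other than the top $r$, with $Q=0$ if $r\ge d$. Call $\Delta$ \emph{$r$-flat} if $\Delta=Q\Delta Q$. The $r$-flat matrices have codimension at most $2rd$, and satisfy $B_\sigma[\Delta]\ge r\fro\Delta^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:size}
\size(\Gamma)^2\le g\,B_\sigma[\Gamma],\qquad\text{and}\qquad\size(\Gamma)^2\le\frac dr\,B_\sigma[\Gamma]\ \text{ if all edges are $r$-flat.}
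\end{equation}

\begin{lemma}\label{lem:cube}
Let $w_0:=100\ell^2\eps$ and $\size(\Gamma)\le1$. Suppose that $\Gamma$ is $(h,w_0)$-wide, or that it has $h$ edges and $\norm{\Gamma a}_1\ge w_0|a|/\sqrt h$ for all $a$. For every full-rank state $\omega$ and every $\eps$-accurate algorithm, there is an input on which the expected numbers of uses satisfy $\sum_jn_jF_{j,\omega}[\Gamma]\ge h$.
\end{lemma}
\begin{proof}
In the first case, round $h$ up and restrict the domain, so that there are $h$ edges and $Z\tp\Gamma=(w_0/h)\id$. Let $\tau_1$ be the state proportional to $(\sum_x\Gamma_x^2)^{1/2}$, and let $\tau_2=\sum_x\Gamma_x\tau_1^{-1}\Gamma_x$, with the inverse taken on the support. Then $\Tr\tau_2=\size(\Gamma)^2\le1$. The operator $\tau=\tau_1+\tau_2+\omega$ has trace at most $3$ and satisfies $\sum_x\Gamma_x\tau^{-1}\Gamma_x\preceq\tau$.

By Fact~\ref{fact}(1), $98\%$ of the sign vectors satisfy $\norm{\tau^{-1/2}(\Gamma s)\tau^{-1/2}}\le\ell$ and, in the first case, $\norm{Zs}\le\ell$. For these let
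\[
\rho_s:=\frac{\tau+\Gamma s/2\ell}{\Tr\tau}\succeq\omega/6 .
\]
If $s,s'$ differ in at least $h/16$ places, then $\norm{\Gamma(s-s')}_1\ge w_0/8\ell$. This is immediate in the second case, and follows by pairing with $Z(s-s')$ in the first. So $\norm{\rho_s-\rho_{s'}}_1\ge w_0/48\ell^2>2\eps$. The $\chi^2$-divergence along edge $x$ is at most $6F_{j,\omega}[\Gamma_x]/\ell^2$, and Lemma~\ref{lem:assouad} applies.
\end{proof}

Wide cubes arise from covariance operators in the following way.

\begin{lemma}\label{lem:leading}
Let $\Sigma\succeq0$ be a nonzero operator on $\Hz$, and let $\sigma\in\Ds$ minimize $K=\Tr(B_\sigma\Sigma)$. Write $\Sigma=\sum_x\beta_x\Delta_x\Delta_x\tp$, with $\Delta_x$ orthonormal for $B_\sigma$ and $\beta_1\ge\beta_2\ge\cdots$. Then $Z_x=\sqrt{\beta_x/2K}\,\Delta_x^\sigma$ is a test, and $h\beta_h\ge K/L$ for some power of two $h$. The \emph{leading cube} $\Gamma=(\sqrt{\beta_h}\Delta_x)_{x\le h}$ is $(h,\sqrt K/2L)$-wide, satisfies $\Gamma\Gamma\tp\preceq\Sigma$, and has $F[\Gamma]\le\Tr(F\Sigma B_\sigma\Sigma)/\beta_h$ for all $F\succeq0$.
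\end{lemma}
\begin{proof}
Let $S=\sum_x\beta_x(\Delta_x^\sigma)^2$. The derivative of $\Tr(B_\sigma\Sigma)$ towards $\sigma'\in\Ds$ is $K-\Tr(\sigma'S)$, which must be nonnegative. Taking $\sigma'=(\id/d+\proj v)/2$ gives $S\preceq2K\id$. The choice of $h$ is possible because $K=\sum_x\beta_x\le\sum_i2^i\beta_{2^i}$, a sum of at most $L$ terms. The singular values of $Z\tp\Gamma$ are at least $\beta_h/\sqrt{2K}$. Finally, $\Sigma B_\sigma\Sigma=\sum_x\beta_x^2\Delta_x\Delta_x\tp$.
\end{proof}

\section{Lower bounds for tomography with adaptive measurements}\label{sec:adaptive}

In this section and the next, fix $\fM$ and $d^{-1/2}\le\eps\le(\log d)^{-C}$ for a large constant $C$. Suppose $N:=\nad(\fM,\eps)$ is finite. Then the operators $M_{jz}$ span the Hermitian matrices, as otherwise two orthogonal states would have identical statistics.

\subsection{Averaging an ensemble of cubes}

An \emph{ensemble} $\bG=(\Gamma_b)$ is a finitely supported random cube with a fixed number $H$ of edges. Define
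\[
\norm\bG_\sigma^2:=\E_bB_\sigma[\Gamma_b],\qquad I(\bG):=\inf_{(\omega_b)}\max_j\E_bF_{j,\omega_b}[\Gamma_b].
\]
A single cube is a special case, and Lemma~\ref{lem:cube} gives $N\ge h/I(\Gamma)$.

Given real $H\times h$ matrices $W_b$, consider the cube $\Gamma'=\E_b\Gamma_bW_b$. With $\bar\omega=\E_b\omega_b$, we have
\begin{equation}\label{eq:average}
F_{j,\bar\omega}[\Gamma']\le\max_b\norm{W_b}^2\cdot\E_bF_{j,\omega_b}[\Gamma_b],\qquad
\norm{\Gamma'}_\sigma^2\le\norm{\E_bW_b\tp W_b}\cdot\norm\bG_\sigma^2 .
\end{equation}
The first inequality is joint convexity. For the second, regard $\bG$ as a Hilbert--Schmidt operator on the $L^2$ space of $\R^H$-valued functions of $b$, and $W$ as an operator from $\R^h$ into that space.

We first find coefficients of small norm that preserve width.

\begin{lemma}\label{lem:merge}
Suppose every $\Gamma_b$ is $(H/4,w)$-wide with $w\ge1/d$, and $\norm\bG_{\sigma_0}\le d$ for some $\sigma_0\in\Ds$. There are $\sigma\in\Ds$, projectors $P_b$ with $\E\Tr(\id-P_b)\le H/10$, an integer $h\le d^2$, and $H\times h$ matrices $W_b=P_bW_b$ such that:
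\begin{enumerate}
\item $\bar w:=\norm{\bG P}_\sigma$ lies between $w/2$ and $\norm\bG_{\sigma_0}$, where $\bG P=(\Gamma_bP_b)$;
\item $\E W_b\tp W_b\preceq\id$ and $\max_b\norm{W_b}^2\lesssim h/H$;
\item $\E\Gamma_bW_b$ is $(h/2,\bar w/6L)$-wide.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta(P)=\E\Tr(\id-P_b)/H$ and $A=50\ln d$. Choose $(P,\sigma)$ to minimize $\ln\norm{\bG P}_\sigma^2+A\eta(P)$ subject to $\eta(P)\le1/8$. For any feasible $P$, pairing with the tests gives
\[
\norm{\bG P}_\sigma\ge\E\Tr(Z_b\tp\Gamma_bP_b)\ge\frac{4w}H\Big(\frac H4-\frac H8\Big)=\frac w2 .
\]
Comparison with $(\id,\sigma_0)$ now yields part 1 and $\eta(P)\le1/10$.

Apply Lemma~\ref{lem:leading} to $\Sigma=\E\Gamma_bP_b\Gamma_b\tp$, so that $K=\bar w^2$. We may write $\Gamma_bP_b=\sum_x\sqrt{\beta_x}\Delta_xv_{x,b}\tp$, with $v_{x,b}$ in the range of $P_b$ and $\E\langle v_{x,b},v_{y,b}\rangle=\delta_{xy}$. Let $V_b$ have columns $v_{1,b},\dots,v_{h,b}$.

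Put $\eta'=1/4AL$. Let $P_b'$ project onto the eigenvectors of $V_bV_b\tp$ with eigenvalue above $h/\eta'H$, and set $W_b=(\id-P_b')V_b$. Part 2 follows. Since $\E\fro{V_b}^2=h$, we have $\E\Tr P'_b\le\eta'H$, so $P-P'$ is feasible. By minimality,
\[
\beta_h\E\fro{P_b'V_b}^2\le\norm{\bG P'}_\sigma^2\le(1-e^{-A\eta'})\bar w^2\le h\beta_h/4 .
\]
Thus $\E V_b\tp W_b=\id-\E V_b\tp P_b'V_b$ has at least $h/2$ eigenvalues that are at least $1/2$. Pairing $\E\Gamma_bW_b$ with the first $h$ columns of the test in Lemma~\ref{lem:leading} gives the matrix $\mathrm{diag}(\beta_x)\E V_b\tp W_b/\sqrt2\bar w$. This proves part 3.
\end{proof}

The averaged cube may be too large to fit in the state space. The next lemma bounds the cost of repairing this.

\begin{lemma}\label{lem:fit}
Suppose $\norm\bG_\sigma\le\bar w$, and that the $H\times h$ matrices $W_b$ satisfy $\E W_b\tp W_b\preceq\id$ and $\norm{W_b}^2\le\mu\le d^3$. If $\Gamma'=\E\Gamma_bW_b$ is $(h/2,\bar w/6L)$-wide, then
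\[
N\gtrsim\frac{\bar w^2}{\eps^2}\cdot\frac h{\mu I(\bG)}\cdot\frac1{T^2\min\{1+H\eps^2,\,T^2\}} .
\]
\end{lemma}
\begin{proof}
The claim is invariant under scaling $\bG$ and $\bar w$ together. Scale so that $w':=\bar w/6L=20\ell w_0$, and hence $\eps\le\bar w\lesssim\eps$. Put $r=\lceil d\bar w^2\rceil$ and $D=2rd\lesssim T^2/\eps^2$. By Eq.~\eqref{eq:average}, $\norm{\Gamma'}_\sigma\le\bar w$ and $I(\Gamma')\le\mu I(\bG)$.

If $h\le1/\bar w^2$, then $\size(\Gamma')\le1$ by Eq.~\eqref{eq:size}. If $h\ge4D$, restrict $\Gamma'$ to the vectors with $r$-flat image. The restriction is $(h/4,w'/2)$-wide and has size at most $1$. In both cases Lemma~\ref{lem:cube} gives $N\ge h/4\mu I(\bG)$, which suffices.

Otherwise let $k=\lfloor10^{-4}/\bar w^2\rfloor$, so that $k\gtrsim\eps^{-2}$ and $10^4\le h/k\lesssim T^2$. Choose a test with $Z\tp\Gamma'=(2w'/h)\Pi$, where $\Pi$ is a projector of rank at least $h/2$. Let $S$ be an $h\times k$ matrix with independent centred normal entries of variance $1/k$. By Fact~\ref{fact}(1,4) and Markov's inequality, with probability at least $3/4$,
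\[
S\tp\Pi S\succeq\frac h{4k}\id,\qquad ZS/\ell\text{ is a test},\qquad\norm{\Gamma'S}_\sigma\le3\bar w .
\]
Let $H'=\min\{H,h\}$. Set $W_b'=W_bS$ if $\norm{W_bS}^2\le\mu(\sqrt{H'}+\sqrt k+\ell)^2/k$, and $W_b'=0$ otherwise. For each $b$, the second alternative has probability at most $d^{-54}$. By the Cauchy--Schwarz and Markov inequalities, we may fix $S$ so that also $\E_b\norm{W_bS-W_b'}^2\le d^{-20}$.

The cube $\Gamma''=\E\Gamma_bW_b'$ is then within $d^{-10}$ of $\Gamma'S$ in $\norm\cdot_\sigma$. Its pairing with $ZS/\ell$ has $k$ singular values of at least $w'/2k\ell-d^{-10}\ge w_0/k$. Its size is at most $4\bar w\sqrt k\le1$, and $I(\Gamma'')\lesssim\mu(1+H'/k)I(\bG)$. Lemma~\ref{lem:cube} gives $N\ge k/I(\Gamma'')$, and the claim follows.
\end{proof}

\subsection{From a hard ensemble to a hard cube}

\begin{proposition}\label{prop:main}
Let $w_1:=10^4Lw_0$. If every cube in an ensemble $\bG$ with $H$ edges is $(H,w_1)$-wide and has size at most $1$, then $H/I(\bG)\lesssim T^{8/3}N$.
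\end{proposition}
\begin{proof}
Let $n=H/I(\bG)$. The cubes are $(H/4,w_1/4)$-wide and $\norm\bG_{\id/d}\le\sqrt d$. Take $P,\sigma,\bar w$ from Lemma~\ref{lem:merge}, so that $\eps\le\bar w\le\sqrt d$, and put $x=H\eps^4/\bar w^2$. Lemma~\ref{lem:fit}, applied to $\bG P$, gives
\begin{equation}\label{eq:first}
n\lesssim T^2(1+x)N .
\end{equation}
Let $r=\lceil d\bar w^2\rceil$, $D=2rd$, and $\theta=1+40D/H\le1+160T^2/x$. We prove that
\begin{equation}\label{eq:second}
n\lesssim\theta^2N .
\end{equation}
The proposition then follows from Eq.~\eqref{eq:first} if $x\le T^{2/3}$, and from Eq.~\eqref{eq:second} otherwise.

Let $\Psi_b$ be the composition of $\Gamma_bP_b$ with the quotient by the $r$-flat matrices. We view it as a matrix with values in the span of all the images, which has dimension at most $D$. The function
\[
S\mapsto\E\Tr(\theta^2\id+\Psi_b\tp S\tp S\Psi_b)^{1/2}-\ln|\det S|
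\]
tends to infinity as $S$ becomes unbounded or singular, so it has a minimizer. Change coordinates so that the minimizer is the identity. Define the contractions
\[
\Theta_b=\theta(\theta^2\id+\Psi_b\tp\Psi_b)^{-1/2},\qquad U_b=\Psi_b\Theta_b/\theta .
\]
Stationarity says that $\E\Psi_bU_b\tp=\id$. Comparing singular values term by term gives
\[
\theta\E U_bU_b\tp\preceq\id,\qquad\E\Tr(\id-\Theta_b)\le D/2\theta\le H/80 .
\]
With $a$ an independent copy of $b$, write
\[
\Gamma_bP_b\Theta_b=X_b+R_b,\qquad X_b:=\theta\,\E_a[\Gamma_aP_aU_a\tp]\,U_b .
\]
The image of $X_b$ in the quotient is $\theta U_b=\Psi_b\Theta_b$, so the edges of $R_b$ are $r$-flat. Using $\theta\E U_bU_b\tp\preceq\id$ twice gives $\norm{\bm X}_\sigma\le\bar w$, and so $\norm{\bm R}_\sigma\le2\bar w$. By Eq.~\eqref{eq:size} and Markov's inequality, $\size(R_b)\le8$ with probability at least $15/16$. By Eq.~\eqref{eq:average}, $I(X_b)\le\theta^2I(\bG)$ for every $b$, with a common state $\bar\omega$. Using the states $(\omega_b+\bar\omega)/2$, we also get $I(\bm R)\le8\theta^2I(\bG)$.

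With probability at least $1/2$, the projector $P_b$ has corank at most $H/4$ and $\Theta_b$ has at most $H/4$ eigenvalues below $1/2$. For such $b$, the matrix $Z_b\tp\Gamma_bP_b\Theta_b=(w_1/H)P_b\Theta_b$ has at least $H/2$ singular values of at least $w_1/2H$. By Weyl's inequality, one of $X_b$ and $R_b$ is $(H/4,w_1/16)$-wide.

Suppose that, for some $b$, the cube $X_b$ is wide in this sense and $\size(R_b)\le8$. Then $\size(X_b)\le9$, and Lemma~\ref{lem:cube} applied to $X_b/9$ gives Eq.~\eqref{eq:second}.

Otherwise $R_b$ is wide with probability at least $1/4$. Condition on this event and apply Lemma~\ref{lem:merge} to $\bm R$. We obtain a cube $R'$ that is $(h/2,w_1/192L)$-wide for some $h$, with $I(R')\lesssim h\theta^2/n$. Its edges are $r$-flat and $\norm{R'}_\sigma\le4\bar w$, so its size is at most $4$. Lemma~\ref{lem:cube} applied to $R'/4$ gives Eq.~\eqref{eq:second} again.
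\end{proof}

\section{Simulation with nonadaptive measurements}

Our nonadaptive algorithm takes two batches of samples. The first finds an operator of small trace that dominates the state. The second is drawn from a distribution that works for all such operators at once.

\subsection{Finding a dominating operator}

\begin{lemma}\label{lem:unbiased}
There are $\omega,\sigma\in\Ds$, a number $K\lesssim\eps^2T^4N$, and a distribution $\lambda$ on $\fM$ with the following property. One measurement drawn from $\lambda$ yields an estimate $Y\in\Hz$ with $\E_\rho Y=\rho-\omega$ and $\E_\rho B_\sigma[Y]\le2K$ for every state $\rho$.
\end{lemma}
\begin{proof}
Consider $f=\Tr(B_\sigma F_{\lambda,\omega}^{-1})$, for $\sigma,\omega\in\Ds$ and $\lambda_j\ge1/2|\fM|$. It is convex in $(\lambda,\sigma)$ by Eq.~\eqref{eq:convex}. Writing $M^0$ for the traceless part of $M$, we have
\[
F_{\lambda,\omega}^{-1}[Z]=\min\Big\{\sum_{j,z}\lambda_j\Tr(M_{jz}\omega)y_{jz}^2:\ \sum_{j,z}\lambda_jy_{jz}M_{jz}^0=Z\Big\},
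\]
so $f$ is concave in $\omega$. Take a saddle point, with value $K$, and let $\Sigma=F_{\lambda,\omega}^{-1}$.

On outcome $(j,z)$ set $Y=\Sigma M_{jz}^0/\Tr(M_{jz}\omega)$. Its mean is $\rho-\omega$. The derivative of $f$ from $\omega$ towards $\rho'\in\Ds$ is $\E_{\rho'}B_\sigma[Y]-K\le0$. Taking $\rho'=(\rho+\id/d)/2$ gives the second moment bound.

In the same way, optimality of $\lambda$ gives $\Tr(F_{j,\omega}\Sigma B_\sigma\Sigma)\le2K$ for all $j$. The leading cube of $\Sigma$ therefore has $I(\Gamma)\le2Lh$. Lemma~\ref{lem:fit}, with this single cube, $W=\id$, and $\bar w=\sqrt K$, gives $N\gtrsim K/\eps^2T^4$.
\end{proof}

\begin{lemma}\label{lem:dominate}
From $n=\lceil4LK\ln d\rceil$ measurements drawn independently from $\lambda$, one can compute an operator $\tau$ such that $\rho\preceq\tau$ and $\Tr\tau\le12L$ with probability at least $1-2/d$.
\end{lemma}
\begin{proof}
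Round the eigenvalues of $\sigma$ up to powers of two, obtaining $\tilde\sigma$ with trace at most $2$. Let $\mathcal E$ be the pinching to its at most $L$ eigenspaces, so that $\rho\preceq L\,\mathcal E(\rho)$. The matrix $X=\tilde\sigma^{-1/2}\mathcal E(Y)\tilde\sigma^{-1/2}$ satisfies $\Tr(\tilde\sigma X^2)\le B_\sigma[Y]$.

Let $\psi(x)=\ln(1+x+x^2/2)$, which obeys $e^{\pm\psi(x)}\le1\pm x+x^2/2$. Put $\alpha=1/2LK$ and $\hat X=(\alpha n)^{-1}\sum_t\psi(\alpha X_t)$. Apply Fact~\ref{fact}(2) to $\pm\psi(\alpha X_t)$, and use $\ln A\preceq A-\id$. By Markov's inequality, with probability at least $1-2/d$,
\begin{equation}\label{eq:catoni}
\pm(\hat X-\E_\rho X)\preceq\tfrac\alpha2\E_\rho X^2+\id .
\end{equation}
Define
\[
\tau_0=L\big(\mathcal E(\omega)+\tilde\sigma^{1/2}(\hat X+\id)\tilde\sigma^{1/2}\big),\qquad
\mathcal S(\rho)=\tfrac{L\alpha}2\,\tilde\sigma^{1/2}(\E_\rho X^2)\tilde\sigma^{1/2}.
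\]
Here $\mathcal S$ is a known positive linear map that at least halves the trace of every state. One side of Eq.~\eqref{eq:catoni} gives $\rho\preceq\tau_0+\mathcal S(\rho)$. Iterating, $\rho\preceq\tau:=\sum_{i\ge0}\mathcal S^i(\tau_0)$. The other side gives $\tau_0\preceq L\,\mathcal E(\rho)+\mathcal S(\rho)+2L\tilde\sigma$, a positive operator of trace at most $6L$. Hence $\Tr\tau\le12L$.
\end{proof}

\subsection{One distribution for all local problems}

For a covariance operator $\Sigma_0=\Gamma\Gamma\tp$ on $\Hz$, put $\size(\Sigma_0)=\size(\Gamma)$. This is well defined and monotone in $\Sigma_0$. Let
\begin{equation}\label{eq:posterior}
\Sigma:=(\Sigma_0^{-1}+nF_{\lambda,\omega})^{-1},
\end{equation}
extended to singular $\Sigma_0$ by continuity.

\begin{proposition}\label{prop:local}
There are $n\lesssim T^{8/3}N$ and a distribution $\lambda$ such that $\min_{\sigma\in\Ds}\Tr(B_\sigma\Sigma)\le8L^2w_1^2$ for every $\Sigma_0$ of size at most $1$ and every full-rank state $\omega$.
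\end{proposition}
\begin{proof}
The left side is convex in $\lambda$ by Eq.~\eqref{eq:convex}. By the minimax theorem, it suffices to bound its average over a finitely supported distribution of pairs $(\Sigma_{0,b},\omega_b)$. Choose $\lambda$ and $(\sigma_b)$ to minimize $\bar K=\E K_b$, where $K_b=\Tr(B_{\sigma_b}\Sigma_b)$. We have $\partial\Sigma/\partial\lambda_j=-n\Sigma F_{j,\omega}\Sigma$ and $n\Sigma F_{\lambda,\omega}\Sigma\preceq\Sigma$. So optimality of $\lambda$ gives
\[
\E\Tr(F_{j,\omega_b}\Sigma_bB_{\sigma_b}\Sigma_b)\le\bar K/n\quad\text{for all }j.
\]

Suppose $\bar K>8L^2w_1^2$. The indices with $K_b\ge\bar K/2$ contribute at least half of $\bar K$. For each of them, take the leading cube $\Gamma_b$ of $\Sigma_b$. It has size at most $1$, since $\Sigma_b\preceq\Sigma_{0,b}$. For some power of two $H$, those with $H$ edges form a class $\mathcal C$ that contributes at least $\bar K/2L$. These cubes are $(H,w_1)$-wide.

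Restrict the distribution to $\mathcal C$, and reweight it by the eigenvalue $\beta_{H,b}\ge K_b/LH$ from Lemma~\ref{lem:leading}. The normalizing constant is at least $\bar K/2L^2H$, so the resulting ensemble has $I(\bG)\le2L^2H/n$. Proposition~\ref{prop:main} gives $n\lesssim T^{8/3}N$. Choosing $n$ just above this bound proves the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, with $\Lambda=(\log d)^C$, every finite set $\fM$ and every $\eps\ge d^{-1/2}$ satisfy
\[
\nna(\fM,\Lambda\eps)\le\Lambda\,(T^{8/3}+\eps^2T^4)\,\nad(\fM,\eps).
\]
\end{theorem}
\begin{proof}
The claim is trivial if $\Lambda\eps\ge2$ or $\nad=\infty$, so we may make the assumptions of Section~\ref{sec:adaptive}. Take one batch of measurements as in Lemma~\ref{lem:dominate}, and an independent batch of $n$ drawn from the distribution $\lambda$ of Proposition~\ref{prop:local}. The expected trace error is convex in the estimator and continuous in $\rho$. By the minimax theorem and Markov's inequality, it suffices to achieve expected error $\lesssim\eps$ under each finitely supported prior on full-rank states.

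Failure in Lemma~\ref{lem:dominate} contributes at most $4/d$. Condition on the first batch and on success, and let $\omega$ and $\Sigma_0$ be the conditional mean and covariance of $\rho$. Since $\rho\preceq\tau$, we have $\rho\tau^{-1}\rho\preceq\rho$. By Cauchy--Schwarz,
\[
\size(\Sigma_0)^2\le\big(\Tr\sqrt{\E\rho^2}\big)^2\le\Tr\tau\cdot\E\Tr(\rho\tau^{-1}\rho)\le12L .
\]

Let $F=F_{\lambda,\omega}$, and let $S$ be the sum of $M_{jz}^0/\Tr(M_{jz}\omega)$ over the outcomes of the second batch. Given $\rho$, its mean is $nF(\rho-\omega)$. Its covariance given $\rho$, averaged over $\rho$, is at most $nF$. With $\Sigma$ as in Eq.~\eqref{eq:posterior}, the error of $\hat\rho=\omega+\Sigma S$ has second moment at most
\[
(\id-n\Sigma F)\Sigma_0(\id-n\Sigma F)\tp+n\Sigma F\Sigma=\Sigma .
\]
Replacing $\Sigma_0$ by $\Sigma_0/12L$ decreases $\Sigma$ by a factor of at most $12L$. Proposition~\ref{prop:local} therefore gives $\E\norm{\hat\rho-\rho}_1^2\le\min_\sigma\Tr(B_\sigma\Sigma)\le96L^3w_1^2\lesssim\eps^2$.
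\end{proof}

\section{Lower bounds for tomography with nonadaptive measurements}

Both constructions split $\mathbb C^d$ as $\mathbb C^s\oplus\mathbb C^{d'}$. Let a state have upper right block $Y$ and lower right block $\tau$, and suppose $\norm{\hat\tau-\tau}\le1/r$. If $Q$ projects onto the eigenvectors of $\hat\tau$ other than the top $r$, then
\begin{equation}\label{eq:positivity}
\fro{YQ}^2\le\norm{Q\tau Q}\le3/r .
\end{equation}
Indeed, positivity gives $YQ=\rho_{11}^{1/2}V(Q\tau Q)^{1/2}$ for a contraction $V$, where $\rho_{11}$ is the upper left block. The second inequality follows from Weyl's inequality.

\subsection{Optimality of the exponent}

We use the following map, whose existence is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:subspace}
Let $s\le d/2$, $\max\{s,\kappa,\log d\}\le p$, $gp\le d^2$, and $D:=g\kappa\le sd/\log^3d$. Divide the coordinates of $\R^D$ into $g$ blocks of size $\kappa$, and let $h=\lceil(d/s)\log^3d\rceil$. There is a linear map $X:\R^D\to\R^{s\times d'}$ such that:
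\begin{enumerate}
\item $\Omega(|a|)\le\norm{X(a)}_1\le\sqrt s\,\fro{X(a)}\le O(|a|)$ for all $a$.
\item For each block, the rows of all $X(a)$ with $a$ supported on that block lie in a common subspace of dimension at most $p$.
\item For every real projector $Q$ of rank at least $d'/2$, there are a set $\cA$ of at most $hs/p$ blocks and a subspace $U$ of dimension at most $h$, supported outside $\cA$, such that $s\fro{X(a)Q}^2\ge|a|^2/8$ whenever $a$ vanishes on $\cA$ and is orthogonal to $U$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. For each constant $A\ge0$, all sufficiently large $d$, and $Cd^{-1/2}\le\eps\le d^{-5/16}$, there is a finite set $\fM$ with $\nad(\fM,\eps)<\infty$ and
\[
\nna(\fM,\eps\log^Ad)\ge\frac{T^{8/3}}{\mathrm{polylog}(d)}\,\nad(\fM,\eps).
\]
The exponent of the logarithm depends only on $A$, and the adaptive algorithm has two rounds.
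\end{theorem}
\begin{proof}
In this proof, $\lesssim$ may depend on $A$. Let $c$ be a small constant and $\Lambda$ a large power of $\log d$. Take a power of two $u$ between $T^{4/3}/8$ and $T^{4/3}/4$, and set
\[
s=\lfloor cT\rfloor,\qquad p=s\Big\lfloor\frac1{\Lambda\eps^2u}\Big\rfloor,\qquad\kappa=\lfloor\sqrt u\,p/s\rfloor,\qquad g=u^2 .
\]
Since $C^2\le T\le d^{3/8}$, we have $\sqrt u\le s$, $1/\eps^2u\ge d^{1/8}$, and $D\le Td/\Lambda$. So Lemma~\ref{lem:subspace} applies, and
\[
h\lesssim\eps^{-2},\qquad hs/p\lesssim u,\qquad 1\lesssim\kappa\eps^2\sqrt u\le1 .
\]

\emph{The measurements.} Identify the blocks with the points of $\mathbb F_u^2$. For a set $\cA$ of points, let $J_\cA$ be the coordinates in its blocks. The plane has $u^2+u\le d'$ lines, and we assign to each line $b$ its own basis vector $|b\rangle\in\mathbb C^{d'}$.

Let $\widetilde X(a)$ be the Hermitian matrix with upper right block $X(a)$ and zero diagonal blocks, and let $V$ be the range of $\widetilde X$. Write $\rho=\rho^\perp+\widetilde X(a)$ with $\rho^\perp\perp V$. For $v\in\R^D$, let $O_v\in V$ be the operator with $\Tr(O_v\rho)=\langle v,a\rangle$. For a small $\delta>0$, the set $\fM$ consists of:
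\begin{enumerate}
\item[(i)] One measurement, independent of $\delta$, whose operators span $V^\perp$. It exists because $\id\in V^\perp$.
\item[(ii)] For each $v$ in a finite $1/2$-net of the unit sphere, the measurement $(\id\pm\delta hO_v)/2$.
\item[(iii)] For each nonempty $\cA$ with $|\cA|\le hs/p$, a measurement with operators $(N_i\pm\delta O_{e_i})/2$ for $i\in J_\cA$, where
\[
N_i=\frac\id{2|J_\cA|}+\sum_{b:\,i\in J_b}\frac{\proj b}{2|J_\cA\cap J_b|}.
\]
Since $\sum_iN_i\preceq\id$, one null outcome completes it.
\end{enumerate}

\emph{The adaptive algorithm.} First use (i) to estimate $\rho^\perp$ to Frobenius error $d^{-2}$, with probability $5/6$. This takes a number $n_0$ of samples that does not depend on $\delta$. The state $\mathrm{Re}\,\rho$ has upper right block $X(a)+Y^\perp$, and both $Y^\perp$ and its lower right block are determined by $\rho^\perp$. By Eq.~\eqref{eq:positivity} with $r=\lfloor d'/2\rfloor$, we obtain a real projector $Q$ and an estimate $\hat Y^\perp$ with
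\[
s\fro{(X(a)+\hat Y^\perp)Q}^2=O(s/d)=O(c\eps^2).
\]
Take $\cA$ and $U$ for this $Q$. Let $P$ project onto the sum of $U$ and the coordinates in $J_\cA$.

Measurement (iii) gives the vector $\pm e_i/\delta$ (or zero on the null outcome), whose mean is the restriction of $a$ to $J_\cA$. Each vector $y$ of an orthonormal basis of $U$ is twice a convex combination of net points. Choose $y$ uniformly, measure (ii) with $v$ drawn from that combination, and report $\pm2(\dim U)y/\delta h$. The mean is the projection of $a$ onto $U$. Both vectors have norm at most $2/\delta$. So $O(1/c\delta^2\eps^2)$ samples give $z$ with $|z-Pa|^2\le c\eps^2$, with probability $5/6$.

Let $\hat a$ minimize $s\fro{(X(\hat a)+\hat Y^\perp)Q}^2+|P\hat a-z|^2$. For $e=\hat a-a$, both $\sqrt s\fro{X(e)Q}$ and $|Pe|$ are $O(\sqrt c\,\eps)$. Parts 1 and 3 of Lemma~\ref{lem:subspace}, applied to $Pe$ and $e-Pe$, give $|e|=O(\sqrt c\,\eps)$. For small $c$ the resulting estimate of $\rho$ has trace error at most $\eps/2$. Choose $\delta$ so small that all the measurement operators are positive and $n_0\le1/\delta^2\eps^2$. Then $\nad(\fM,\eps)=O(1/\delta^2\eps^2)$.

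\emph{The nonadaptive lower bound.} Let $H=u\kappa$ and $w=100\ell^2\eps\log^Ad$. For a line $b$, consider the state $\omega_b=(\proj b+\id/d)/2$ and the cube
\[
\Gamma_b=\big(t\widetilde X(e_i)\big)_{i\in J_b},\qquad t=\Theta(w/\sqrt H).
\]
The constant is chosen so that $\norm{\Gamma_ba}_1\ge w|a|/\sqrt H$. By part 2 of Lemma~\ref{lem:subspace}, the edges have a common support of dimension at most $s+up\le2up$. Hence
\[
\size(\Gamma_b)^2\le2up\sum_i\fro{\Gamma_{b,i}}^2=O(upw^2/s)\le1
\]
for $\Lambda$ large enough.

For a nonadaptive algorithm, the expected counts $n_j$ do not depend on the input. Lemma~\ref{lem:cube}, at accuracy $\eps\log^Ad$, gives $\sum_jn_jF_{j,\omega_b}[\Gamma_b]\ge H$ for every $b$. We average over a uniformly random line. It contains a given point with probability $1/u$, and a given pair of points with probability $1/(u^2+u)$. So $\E_bF_{j,\omega_b}[\Gamma_b]$ is zero for (i), equals $t^2\delta^2h^2/u$ for (ii), and for (iii) is
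\[
\E_b\sum_{i\in J_\cA\cap J_b}\frac{t^2\delta^2}{\Tr(N_i\omega_b)}\le4t^2\delta^2\kappa^2\E_b|\cA\cap b|^2\le4t^2\delta^2\kappa^2\Big(\frac{|\cA|}u+\frac{|\cA|^2}{u^2}\Big).
\]
All three are $\lesssim\delta^2/(H\eps^2u)$. Since $H^2\gtrsim u/\eps^4$, we conclude that
\[
\sum_jn_j\gtrsim\frac{H^2\eps^2u}{\delta^2}\gtrsim\frac{u^2}{\delta^2\eps^2}\gtrsim\frac{T^{8/3}}{\delta^2\eps^2}.\qedhere
\]
\end{proof}

\subsection{Efficiently implementable measurements}

\begin{theorem}\label{thm:efficient}
Let $d$ be a power of two, let $Cd^{-1/2}\le\eps\le1/10$ for a large universal constant $C$, and let $1\le m\le d\eps^2$. There is a set $\fM$ of $m+1$ measurements, each implementable with $\mathrm{polylog}(d)$ ancillas and arbitrary one- and two-qubit gates, such that $\nad(\fM,\eps)=O(d^3/\eps^2)$ with two rounds, and $\nna(\fM,\eps)=\Omega(md^3/\eps^2)$.
\end{theorem}
\begin{proof}
Take $s=1$. Let $a\in\R^D$, with $D=2(d-1)$, list the real and imaginary parts of $\langle0|\rho|x\rangle$ for $x\ge1$. Let $\widetilde X(a)$ be the corresponding off-diagonal matrix, so that $\norm{\widetilde X(a)}_1=2|a|$, and let $O_i=\widetilde X(e_i)/2$. Divide the coordinates into nearly equal intervals $J_1,\dots,J_m$. Put $\nu=2D/m$ and $\delta^2=\nu/\eps^2d^3$, so that $|J_j|\le\nu$ and $\delta\le1/m$.

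The measurement $\cM_0$ tests for $|0\rangle$, discards the result, and then measures in a random Clifford basis. For $j\ge1$, $\cM_j$ has a null outcome and the operators
\[
\frac1{4\nu}\Big(\proj j+\frac\id m\pm\delta O_i\Big),\qquad i\in J_j .
\]
To implement it, select each $i\in J_j$ with probability $1/\nu$. Then, with probability $1/2$, test for $|j\rangle$ and report a random sign on success. With probability $1/2m$, instead measure $(\id\pm m\delta O_i)/2$, which is nontrivial on only two basis states. In all other cases report null. Hence all these measurements have circuits of the stated size.

With $O(d^3/\eps^2)$ uses of $\cM_0$, we learn the two diagonal blocks to Frobenius error $\eps/8\sqrt d$ with probability $5/6$~\cite[Appendix B.2]{LN}. Apply Eq.~\eqref{eq:positivity} with $r=\lceil10^3/\eps^2\rceil$. This gives a projector $P$ on $\R^D$, of rank $2r$, with $|a-Pa|\le\eps/16$.

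Let $u_j=\sum_{i\in J_j}P_{ii}$, and use $\cM_j$ on $\lceil nu_j/2r\rceil$ copies. The vector $\pm(2\nu/\delta)Pe_i$, taken to be zero on the null outcome, has mean $\sum_{i\in J_j}a_iPe_i$ and second moment $2\nu u_j(\rho_{jj}+1/m)/\delta^2$. Summing the sample means over $j$ estimates $Pa$ with mean squared error at most $8\nu r/\delta^2n$. So $n=O(d^3/\eps^2)$ gives error $\eps/16$ with probability $5/6$, and total trace error at most $\eps/2$.

For the lower bound, fix $j\ge1$ and a set $J\subseteq J_j$ of $k=\lfloor1/100\eps^2\rfloor$ coordinates. For $\xi\in\{\pm1\}^J$ consider the states
\[
\rho_\xi=\frac12\proj j+\frac1{4k}\sum_{i\in J}\Big(|\widetilde X(e_i)|+\xi_i\widetilde X(e_i)\Big).
\]
Two of them that differ in at least $k/16$ signs are at distance at least $1/(4\sqrt k)>2\eps$. Flipping one sign affects only $\cM_j$, with $\chi^2$-divergence at most $\delta^2/4\nu k^2$. By Lemma~\ref{lem:assouad}, a nonadaptive algorithm has $n_j=\Omega(\nu k^2/\delta^2)=\Omega(d^3/\eps^2)$. Summing over $j$ completes the proof.
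\end{proof}

\section{Open problems}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match only for $\eps\le d^{-5/16}$, where each line of the plane can still be given its own basis vector. What is the largest advantage at constant accuracy? Can the logarithmic loss of accuracy in Theorem~\ref{thm:upper} be removed? In the matching range, our results place the exponent of $T$ for efficiently implementable measurements between $1$ and $8/3$, and it would be interesting to determine it. Finally, both constructions rely on weak measurements whose noise depends on the state. Do comparable separations occur for sets of measurements in orthonormal bases?

\appendix
\section{The hidden subspace}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
For each block $x$ and each $\alpha\in[s]$, draw an independent Haar-random isometry $G_{x\alpha}:\R^\kappa\to\R^p$. Let $G_\alpha=\bigoplus_xG_{x\alpha}$, and let $Y(a)$ be the $s\times gp$ matrix with rows $G_\alpha a$. Then $\fro{Y(a)}=\sqrt s\,|a|$. We fix the isometries so that two properties hold.

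First, for unit vectors $v,y,z$, the sum $\sum_\alpha v_\alpha\langle z,G_{x\alpha}y\rangle$ is subgaussian with variance proxy $1/p$. A union bound over the blocks and over nets of size $e^{O(p)}$ shows that, with high probability, $\norm{Y(a)}=O(|a|)$ for all $a$.

Second, let $\Phi(M)=\sum_\alpha G_\alpha MG_\alpha\tp$. It acts separately on each block $M_{xy}$. Its mean on that block is zero for $x\ne y$, and is $s\Tr(M_{xx})\id/p$ for $x=y$. Fact~\ref{fact}(3) and a union bound over pairs of blocks give, for all $M$,
\begin{equation}\label{eq:phi}
\fro{\Phi(M)}^2\le O(s\log d)\fro M^2+\frac{2s^2}p\sum_x(\Tr M_{xx})^2 .
\end{equation}

Now let $E$ be a $d'\times gp$ matrix of independent centred normals with variance $1/d'$, and set $X(a)=Y(a)E\tp/s$. Part 2 is immediate. We have $\norm E\le d$ with high probability, so it suffices to prove the remaining estimates on nets of mesh $d^{-10}$.

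\emph{Part 1.} Fix a unit vector $a$, and write $Y=Y(a)$. Then $\norm Y_1\ge\fro Y^2/\norm Y=\Omega(s)$. Up to a rotation, $YE\tp$ is distributed as the diagonal matrix of singular values of $Y$ times an $s\times d'$ Gaussian matrix $E'$ with variance $1/d'$. Pairing with the polar factor of $E'$ gives $\E\norm{YE\tp}_1\ge\norm Y_1\E\norm{E'}_1/s=\Omega(s)$. Also $\E\fro{YE\tp}\le\sqrt s$. Both $\norm{YE\tp}_1$ and $\sqrt s\fro{YE\tp}$ are $O(\sqrt{s/d})$-Lipschitz functions of standard normals. By Gaussian concentration, part 1 fails for $a$ with probability $e^{-\Omega(sd)}$. The net has $e^{O(D\log d)}$ points, so a union bound applies.

\emph{Part 3.} Let $q(a)=s\fro{X(a)Q}^2$. Call an orthonormal system $a_1,\dots,a_h$ \emph{spread} if the projector $M$ onto its span has $\Tr M_{xx}\le2p/s$ for every block. For such a system, $\Tr\Phi(M)=sh$, and Eq.~\eqref{eq:phi} gives $\fro{\Phi(M)}^2=O(sh\log d)$. The quantity
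\[
\sum_iq(a_i)=\frac1s\Tr\big(QE\,\Phi(M)E\tp\big)
\]
has mean at least $h/2$. By Fact~\ref{fact}(5), it is below $h/4$ with probability $\exp(-\Omega(shd/\log d))$. A net of projectors and spread systems has $\exp(O((d^2+hD)\log d))$ elements. By the choice of $h$ and the bound on $D$, with high probability $\sum_iq(a_i)\ge h/8$ for all $Q$ and all spread systems.

Given $Q$, choose orthonormal vectors with $q(a_i)<1/8$ one at a time. Call a block \emph{full} once the chosen vectors have total squared norm at least $p/s$ on it, and require each new vector to vanish on the full blocks. No block receives more than $p/s+1\le2p/s$, so the process stops before it has chosen $h$ vectors. Let $\cA$ be the set of full blocks at that time, of which there are at most $hs/p$. Let $U$ be the span of the chosen vectors, projected onto the other blocks. The fact that no further vector can be chosen is part 3.
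\end{proof}

\end{document}
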